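# A Short Proof of a Corrected Convergence Theorem for Semidefinite Lower Bounds of Roundoff Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magron bounds the roundoff error of a polynomial program from below with a hierarchy of robust semidefinite programs (SDP). His main theorem asserts that each robust program has the same value as an ordinary SDP, built from full rank factorizations of localizing matrices, and that these values increase to the largest first-order error.

This theorem is false as stated. For one program with five operations, the two values differ at every order $k\ge1$, whatever the factorization. For the program $x\times x$, a standard factorization eventually gives values above the quantity to be bounded from below.

We prove all the other assertions of the theorem, for every program, after a suitable choice of the factorization. The proof takes about a page and needs only Hölder's inequality and linear algebra. We also recover the equality of the two values at all large orders when the worst-case rounding pattern is unique.

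## 1. INTRODUCTION

A numerical program run in finite precision returns a perturbed value of the function that it implements. For a polynomial program with inputs $x$ in a box and multiplicative rounding errors $e_1,\dots,e_m$, the perturbation is, to first order,

$$l(x,e)=\sum_{j=1}^m e_j\,s_j(x),$$

where the $s_j$ are polynomials. Lower bounds on the maximum $\bar l$ of $l$ tell us how much accuracy a certified upper bound may have lost.

For a general polynomial, [Lasserre 2011] approaches the maximum from below with generalized eigenvalue problems. To exploit the linearity of $l$ in $e$, [Magron 2016] takes moments in $x$ alone and treats $e$ as an uncertain parameter. His proof has two steps. Convergence of the resulting robust programs is deduced from Lasserre's characterization of nonnegative functions. Each robust program is then identified with an ordinary SDP by means of [El Ghaoui et al. 1998, Theorem 3.1].

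The second step is not valid. The quoted result concerns a full matrix of perturbations, whereas the perturbations here are diagonal. The diagonal case is the *matrix cube problem*, which is NP-hard in general [Nemirovskii 1993]. It has a tractable but inexact relaxation, due to [Ben-Tal and Nemirovski 2002]. This relaxation overestimates the robust value, so it is not clear beforehand that it still bounds $\bar l$ from below.

**Contributions.** The main result [Magron 2016, Theorem 3.3] cannot be proved as stated, and we know of no earlier correction. We give a short proof of a corrected version.

- For suitable factorizations, the values of Magron's SDP are attained, non-decreasing and convergent to $\bar l$ (Theorem 3.2). His convergence result for the robust programs is proved in full along the way (Lemma 3.1).
- The corrections are necessary. The factorization cannot be arbitrary, and no factorization makes the two values equal in general (Section 4.1).
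- Under a uniqueness assumption, the equality holds at all large orders (Proposition 4.3).

The key observation is that the localizing matrices of the functions $|s_j|$ are feasible for the Ben-Tal–Nemirovski relaxation at level $\bar l$. This is an elementary instance of the link between that relaxation and commuting dilations studied by [Helton et al. 2019]. For convergence, we test the constraint on a single power of the shifted objective. Test polynomials that are functions of the objective appear in [Lasserre 2021]. Monotonicity comes from taking submatrices, as in [Lasserre 2011; Magron 2016]. We use neither Lasserre's characterization nor the theorem of El Ghaoui et al., nor any form of the S-lemma or of SDP duality.

Section 2 fixes the notation and recalls the original statement. Section 3 contains the whole proof of the corrected theorem. Section 4 presents the counterexamples and the case of equality.

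## 2. ROUNDOFF ERRORS AND SEMIDEFINITE PROGRAMMING

### 2.1. Rounding Model and Problem Statement

The input $x$ ranges over a box $X\subset\mathbb R^n$ with nonempty interior. Each rounded input, constant or operation is multiplied by its own factor $1+e_j$, with $|e_j|\le\varepsilon$. The polynomial $l$ is the part of the output error which is linear in $e$. We measure errors in units of $\varepsilon$, so that $e\in E:=[-1,1]^m$. This normalization is implicit in Magron's SDP, where $\varepsilon$ does not appear.

In the sequel, $s_1,\dots,s_m$ are arbitrary real polynomials of degree at most $d$, with $d\ge1$. One has

$$\bar l:=\max_{X\times E}l=\max_{X\times E}|l|=\max_X a,\qquad\text{where } a:=\sum_{j=1}^m|s_j|.$$

*Localizing matrices.* All integrals are taken with respect to the uniform probability measure on $X$. Let $v_k$ be the vector of the $N=\binom{n+k}{k}$ monomials of degree at most $k$, sorted by degree. For a bounded measurable function $g$ on $X$, set $M_k(g):=\int g\,v_kv_k^T$. We identify a polynomial $u$ of degree at most $k$ with its coefficient vector, so that

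$$u^TM_k(g)\,u=\int g\,u^2. \tag{1}$$

Hence $g\le h$ implies $M_k(g)\preceq M_k(h)$, and $g>0$ implies $M_k(g)\succ0$. When $k$ is fixed, we write $M:=M_k(1)\succ0$ and $A_j:=M_k(s_j)$.

### 2.2. Existing Hierarchies

The robust program of order $k\in\mathbb N$ is

$$\lambda_k':=\min\Big\{\lambda:\ \lambda M\succeq\sum_j e_jA_j\ \text{ for all } e\in E\Big\}. \tag{2}$$

By a *factorization* we mean a choice, for each $j$, of matrices $L_j\in\mathbb R^{N\times r_j}$ and $R_j\in\mathbb R^{r_j\times N}$ with $A_j=2L_jR_j$ and $r_j=\operatorname{rank}A_j$. Let $L$ have block columns $L_1,\dots,L_m$ and let $R$ have block rows $R_1,\dots,R_m$. The associated SDP is

$$\lambda_k'':=\min\left\{\lambda:\ \begin{pmatrix}\lambda M-\tau LL^T&R^T\\ R&\tau I\end{pmatrix}\succeq0\ \text{ for some }\tau\in\mathbb R\right\}. \tag{3}$$

Theorem 3.3 of [Magron 2016] puts no condition on the factorization and makes three assertions:

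- **(A)** Problem (3) has an optimal solution for every $k$.
- **(B)** The sequence $(\lambda_k'')$ is non-decreasing and converges to $\bar l$.
- **(C)** One has $\lambda_k''=\lambda_k'$ for every $k$.

We shall see that (A) always holds, that (B) holds for suitable factorizations but not for all, and that (C) can fail for all of them.

## 3. A CONVERGENT SDP HIERARCHY OF LOWER BOUNDS

We compare Problems (2) and (3) through the Ben-Tal–Nemirovski relaxation of (2). Its variables are $\lambda$ and symmetric matrices $Y_1,\dots,Y_m$:

$$\mu_k:=\min\Big\{\lambda:\ \lambda M\succeq\sum_jY_j,\quad Y_j\succeq\pm A_j\ \ (j=1,\dots,m)\Big\}. \tag{4}$$

Here and below, $\pm$ means that both inequalities hold. In particular, $Y_j\succeq0$.

**Lemma 3.1.** *Problems (2) and (4) have optimal solutions for every $k$, and $0\le\lambda_k'\le\mu_k\le\bar l$. Both sequences $(\lambda_k')$ and $(\mu_k)$ are non-decreasing and converge to $\bar l$.*

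*Proof.* Since $\pm s_j\le|s_j|$ and $\sum_j|s_j|\le\bar l$ on $X$, the choice

$$\lambda=\bar l,\qquad Y_j=M_k(|s_j|)$$

is feasible for (4). Any $\lambda$ feasible for (4) is feasible for (2), because $e_jA_j\preceq Y_j$. Any $\lambda$ feasible for (2) is nonnegative, as one sees by taking $e=0$. The feasible points with $\lambda\le\bar l$ form nonempty compact sets, since $0\preceq Y_j\preceq\bar lM$ in (4). This proves the first sentence.

Passing to leading principal submatrices turns a feasible point of order $k+1$ into one of order $k$ with the same $\lambda$. Hence both sequences are non-decreasing.

It remains to show that $\lambda_k'\to\bar l$, and we may assume $\bar l>0$. Let $(x^*,e^*)$ maximize $l$, and set $q:=\bar l+l(\cdot,e^*)$. Then $0\le q\le2\bar l=q(x^*)$ on $X$. Put $r:=\lfloor k/d\rfloor$ and $t:=2r+1$. We test the constraint of (2), for $e=e^*$, on the polynomial $u=q^r$. By (1) and Hölder's inequality,

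$$\int q^t\ \le\ (\bar l+\lambda_k')\int q^{t-1}\ \le\ (\bar l+\lambda_k')\Big(\int q^t\Big)^{1-1/t}.$$

Therefore

$$\bar l+\lambda_k'\ \ge\ \Big(\int q^t\Big)^{1/t}. \tag{5}$$

As $k\to\infty$, the right-hand side tends to $\max_Xq=2\bar l$, because $q$ is continuous and every neighborhood of $x^*$ in $X$ has positive measure. ∎

**Theorem 3.2.** *For every $k$ and every factorization, Problem (3) has an optimal solution and $\lambda_k''\ge\mu_k$. For every $k$, some factorization gives $\lambda_k''=\mu_k$. With such factorizations, $\lambda_k'\le\lambda_k''\le\bar l$, and the sequence $(\lambda_k'')$ is non-decreasing and converges to $\bar l$.*

*Proof.* If all $A_j$ vanish, the factors are empty and $\lambda_k''=\mu_k=0$. Otherwise $L$ and $R$ are nonzero, so the constraint of (3) forces $\tau>0$. By the Schur complement, this constraint reads

$$\lambda M\succeq\sum_jY_j(\tau),\qquad Y_j(\tau):=\tau L_jL_j^T+\tau^{-1}R_j^TR_j. \tag{6}$$

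The least $\lambda$ satisfying (6) depends continuously on $\tau$, and it tends to infinity as $\tau\to0$ or $\tau\to\infty$. Thus the minimum is attained. As $A_j$ is symmetric, one has $A_j=L_jR_j+R_j^TL_j^T$, whence

$$Y_j(\tau)\pm A_j=\tau^{-1}(\tau L_j\pm R_j^T)(\tau L_j\pm R_j^T)^T\succeq0.$$

So (6) provides a feasible point of (4), and $\lambda_k''\ge\mu_k$.

Conversely, take an optimal solution $(\mu_k,Y_1,\dots,Y_m)$ of (4) and fix $j$. From $Y_j\succeq\pm A_j$ we get $\ker Y_j\subseteq\ker A_j$. We may therefore diagonalize the two quadratic forms simultaneously on the range of $Y_j$, where $Y_j$ is positive definite. This gives linearly independent vectors $c_i$ and numbers $\theta_i\in[-1,1]$ such that

$$Y_j=\sum_ic_ic_i^T,\qquad A_j=\sum_i\theta_i\,c_ic_i^T.$$

For each $i$ with $\theta_i\ne0$, give $L_j$ the column $\sqrt{|\theta_i|/2}\;c_i$ and give $R_j$ the row $\operatorname{sign}(\theta_i)\sqrt{|\theta_i|/2}\;c_i^T$. Then $A_j=2L_jR_j$ is a full rank factorization, and

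$$Y_j(1)=\sum_i|\theta_i|\,c_ic_i^T\preceq Y_j.$$

Hence $(\lambda,\tau)=(\mu_k,1)$ satisfies (6), and $\lambda_k''=\mu_k$. The last assertion follows from Lemma 3.1. ∎

*Computational considerations.* The factorization above is read off from a solution of (4), so in practice one should solve (4) and omit the factorization. This SDP has $2m+1$ blocks of size $N$. Its data are integrals of polynomials, since the matrices $M_k(|s_j|)$ serve only in the proof. It has $1+mN(N+1)/2$ scalar variables, against two for (3), so the flop count of [Magron 2016] does not carry over.

Inequality (5) also gives a rate. The box $x^*+(X-x^*)/t$ lies in $X$ and has measure $t^{-n}$. On this box $q\ge2\bar l-c/t$, where $c$ is the Lipschitz constant of $q$ on $X$ times the diameter of $X$. Since $1-n\ln t/t\le t^{-n/t}\le1$, we obtain

$$0\le\bar l-\mu_k\le\bar l-\lambda_k'\le\frac{c+2n\bar l\,\ln t}{t}=O\Big(\frac{\log k}{k}\Big).$$

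This implies the rate $O(1/\sqrt k)$ stated in [Magron 2016]. A sharper rate follows from [Slot and Laurent 2022], who show that for any polynomial $p$ on a box, the least $\lambda$ with $\lambda M\succeq M_k(p)$ is within $O(1/k^2)$ of $\max_Xp$. Taking $p=l(\cdot,e^*)$ bounds both gaps by $O(1/k^2)$.

## 4. COUNTEREXAMPLES AND DISCUSSION

This section examines the differences between Theorem 3.2 and the original statement. It plays no role in the proof above.

### 4.1. Two Polynomial Programs

The first program shows that (B) depends on the factorization. We use the reduced row echelon form, which is the method reported for the experiments of [Magron 2016].

**Example 4.1.** Consider the program $x\times x$ on $X=[0,1]$. The rounded output is $x^2(1+e_1)^2(1+e_2)$, so $s_1=2x^2$, $s_2=x^2$ and $\bar l=3$. With $A:=M_k(x^2)\succ0$, the value $\lambda_k'$ is the least $\lambda$ such that $\lambda M\succeq3A$.

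Both $A_1=2A$ and $A_2=A$ are invertible. The echelon factorization is thus $R_1=R_2=I$, $L_1=A$, $L_2=A/2$, and (6) gives

$$\lambda M\ \succeq\ \frac{5\tau}{4}A^2+\frac2\tau I\ \succeq\ \sqrt{10}\,A.$$

Hence $\lambda_k''\ge\frac{\sqrt{10}}3\lambda_k'$. By Lemma 3.1, $\liminf_k\lambda_k''\ge\sqrt{10}>3$. The values $\lambda_k''$ do not converge to $\bar l$, and they exceed it for all large $k$.

The second program shows that no choice of factorization restores (C).

**Example 4.2.** Consider the program $x\times(1+x)+x\times(1-x)$ on $X=[-\frac12,\frac12]$. Rounding the input and the five operations gives

$$s_1=s_6=2x,\qquad s_2=s_3=x+x^2,\qquad s_4=s_5=x-x^2,$$

so that $\sum_js_j=8x$. We claim that

$$\lambda_k'<\mu_k\le\lambda_k''\qquad\text{for every }k\ge1\text{ and every factorization.}$$

Let $\xi$ be the maximum of $\int xu^2/\int u^2$ over the nonzero polynomials $u$ of degree at most $k$. The choice $u=1+2x$ shows that $\xi\ge\frac14$. Since $X$ is symmetric and $x^2\le\frac14$ on $X$, we get $\pm M_k(x)\preceq\xi M$ and $\pm M_k(x^2)\preceq\xi M$. For $e\in E$, one has $l(x,e)=\alpha x+\beta x^2$ with

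$$|\alpha|+|\beta|\le4+2\max\{|e_2+e_3|,\,|e_4+e_5|\}\le8.$$

Thus $\lambda_k'\le8\xi$, and $e=(1,\dots,1)$ gives equality.

Suppose that $(8\xi,Y_1,\dots,Y_6)$ is feasible for (4). Let $u$ attain the maximum $\xi$, and set $w(x):=u(-x)$. Then

$$\sum_ju^T(Y_j-A_j)u\le8\int(\xi-x)u^2=0,\qquad\sum_jw^T(Y_j+A_j)w\le8\int(\xi+x)w^2=0.$$

The matrices $Y_j\pm A_j$ are positive semidefinite, so $Y_ju=A_ju$ and $Y_jw=-A_jw$. It follows that $w^TA_ju=w^TY_ju=-w^TA_ju$, that is, $\int s_juw=0$. Taking $j=1,2$ yields

$$\int xuw=\int x^2uw=0. \tag{7}$$

On the other hand, the maximality of $u$ gives $(M_k(x)-\xi M)u=0$. In other words, the nonzero polynomial $P:=(x-\xi)u$ is orthogonal to all polynomials of degree at most $k$. Hence $P$ has degree $k+1$, and $xw-(-1)^kP$ has degree at most $k$. With (7), we reach the contradiction

$$0=\int P\,xw=(-1)^k\int P^2.$$

Since the minimum in (4) is attained, the claim follows. If the two constants $1$ are also rounded, two terms $s_j=x$ are added, and the same argument applies with $10$ in place of $8$.

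### 4.2. Exactness of the Relaxation

With $\Delta=-\operatorname{diag}(e_1I_{r_1},\dots,e_mI_{r_m})$, the constraint of (2) becomes

$$\lambda M+L\Delta R+(L\Delta R)^T\succeq0.$$

The theorem of El Ghaoui et al. identifies (3) with this constraint imposed for *all* matrices $\Delta$ of norm at most one. Example 4.2 shows that this is a strictly stronger requirement.

Problem (2) does have an exact SDP formulation with $2^m$ blocks, one for each vertex of $E$. Its value is nevertheless NP-hard to compute, already for $k=1$. Indeed, given a graph, take one variable $x_{ij}\in[-1,1]$ per edge and one variable $e_i$ per vertex, and let $l=\sum_{ij}(e_i-e_j)x_{ij}$. The polynomials $1$ and $\sqrt3\,x_{ij}$ are orthonormal. In this basis, the localizing matrix of a linear form $b^Tx$ has largest eigenvalue $\|b\|_2/\sqrt3$. Hence $3(\lambda_1')^2=\max_{e\in E}\sum_{ij}(e_i-e_j)^2$, which is four times the size of a maximum cut.

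In Example 4.2, two different rounding patterns attain $\bar l$. The next result shows that (C) can be restored at large orders when there is no such tie. We first discard any $s_j$ which is the zero polynomial, as this changes none of the values.

**Proposition 4.3.** *Suppose that all maximizers $(x,e)$ of $l$ on $X\times E$ have the same component $e=e^*$. Then $\mu_k=\lambda_k'$ for all large $k$. Consequently, the factorizations constructed in Theorem 3.2 give $\lambda_k''=\lambda_k'$ for all large $k$.*

*Proof.* At a maximizer of $a$, no $s_j$ vanishes, since otherwise $e_j$ could be chosen freely. The sign of $s_j$ at such a point is $e_j^*$. Replacing $s_j$ by $e_j^*s_j$ changes neither (2) nor (4), so we may assume that all $s_j$ are positive wherever $a=\bar l$. By compactness, there is $\delta>0$ such that $\max\{\min_js_j,\ \bar l-a\}\ge\delta$ on $X$. Define

$$g_j:=|s_j|-s_j,\qquad g:=\sum_jg_j,\qquad p:=\sum_js_j=a-g,\qquad\eta:=\min\Big\{1,\frac{\delta}{1+2\bar l}\Big\}.$$

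Let $U$ be the set of points of $X$ where $\min_js_j\ge\eta$. On $U$ one has $g=0$. Outside $U$ one has $\bar l-a\ge\delta\ge\eta(1+g)$, since $g\le2\bar l$.

By Lemma 3.1, $\lambda:=\lambda_k'>\bar l-\eta^2$ for all large $k$. For such $k$, considering $U$ and its complement separately gives

$$\lambda-p+\eta^2\mathbf 1_U>(1+\eta)g\ge0\quad\text{on }X.$$

Set $Q:=M_k(\lambda-p)$, $F:=\eta^2M_k(\mathbf 1_U)$ and $G_j:=M_k(g_j)$. These matrices are positive semidefinite, the first one by (2). The last display shows that $H:=Q+F$ is positive definite and that $H\succeq(1+\eta)\sum_jG_j$.

Let $T:=H^{-1}Q$ and $S:=H^{-1}F$, so that $T+S=I$. Since $0\preceq B\preceq H$ implies $BH^{-1}B\preceq B$, we have $T^THT\preceq Q$ and $S^THS\preceq F$. Now put

$$Y_j:=A_j+(1+\eta)\,T^TG_jT.$$

Then $Y_j\succeq A_j$, and $\sum_jY_j\preceq M_k(p)+T^THT\preceq M_k(p)+Q=\lambda M$.

It remains to check that $Y_j\succeq-A_j$. Expanding $G_j=(T+S)^TG_j(T+S)$ and bounding the cross terms gives

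$$G_j-(1+\eta)\,T^TG_jT\ \preceq\ (1+\eta^{-1})\,S^TG_jS\ \preceq\ \eta^{-1}S^THS\ \preceq\ \eta\,M_k(\mathbf 1_U)\ \preceq\ M_k(|s_j|+s_j).$$

Therefore $Y_j+A_j\succeq2A_j+G_j-M_k(|s_j|+s_j)=0$. So $\lambda$ is feasible for (4), and $\mu_k\le\lambda_k'$. The reverse inequality is in Lemma 3.1. ∎

## 5. CONCLUSION AND PERSPECTIVES

Magron's robust hierarchy converges monotonically to the largest first-order roundoff error, and so does his SDP hierarchy when the factorizations are chosen properly. Both facts follow from one feasible point, $Y_j=M_k(|s_j|)$, and one test polynomial, $q^r$. The claimed equality of the two hierarchies is false in general. It holds at large orders for those factorizations when the worst-case rounding pattern is unique.

We have not run the FPSDP software that accompanies [Magron 2016], and we make no claim about its individual numerical results. In view of Example 4.1, it would be useful to recompute them with Problem (4). Another question is whether a factorization satisfying (B) can be found at a lower cost than solving (4).
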